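# Optimistic Priors in the Correlated Multiarmed Bandit Problem: A Sign Rule, Capacity, and Hidden Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a prior that overestimates every arm is safe for the upper credible limit (UCL) algorithm when the arms are correlated. What matters is the sign of the prior error after multiplication by the prior precision matrix. The positive part of this vector costs at most linearly, while the negative part can cause linear regret for an exponentially long time. For a confident, constant, optimistic prior we determine the allocation exactly. The algorithm explores according to the equilibrium measure of the correlation matrix. It pays a regret given by the capacity if this measure charges the best arm, and it ignores every arm at which the equilibrium potential exceeds one. For the exponential kernel there are no such arms on a line. On a planar grid they fill a band just inside the boundary, of width at least proportional to the correlation length.

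## 1. Introduction

In a multiarmed bandit (MAB) problem, an agent repeatedly selects one of several arms and receives a noisy reward with unknown mean. Performance is measured by regret, the expected reward lost by not always selecting the best arm. Lai and Robbins [1] showed that the regret of a uniformly good policy grows at least logarithmically, and upper confidence bound policies attain this order [2].

Bayesian policies such as Bayes-UCB [3] and its Gaussian version, UCL [4], use a prior to share information among arms. When little is known about the rewards, a standard precaution is to start with estimates that are too high [5]. With independent arms this works because an arm looks attractive until it has been tried. In this paper we ask when the precaution still works with correlated arms, and which arms are missed when it fails.

The question comes from Srivastava, Reverdy and Leonard [6]. Their regret bound for uncorrelated priors has four cases, according to whether the optimal and the suboptimal arm are overestimated. Their bound for correlated priors is exponential in the absolute prior errors, and they remark that tracking signs would require many more cases.

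Other general guarantees also ignore the direction of the error. The frequentist analyses of linear and Gaussian process bandits [7, 8] enlarge the confidence width using a bound on its norm. Sensitivity results for Thompson sampling use the prior mass of the true model [9] or a total variation distance [10].

Several failures are known. Hamidi and Bayati [11] construct a linear bandit in which a shifted prior mean defeats Thompson sampling for a time exponential in the dimension. Banihashem et al. [12] prove failures of greedy play under correlated priors on two arms. Rashid et al. [13] point out that generalization can erase optimistic initial values in neural networks, and De Ath et al. [14] compare constant prior means empirically. We know of no earlier criterion that separates harmless from harmful errors for a given covariance.

We make three contributions.

First, we give such a criterion. We define the *pessimism* $p$ of a prior through its precision matrix. We show that the time for which the best arm can be neglected is exponential in $p^2$, with upper and lower bounds that are uniform over prior means. A prior that overestimates every arm can have arbitrarily large pessimism.

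Second, we solve the case of a confident constant prior. The answer involves the minimum-energy measure of the correlation matrix. For exponential kernels this is the diversity-maximizing measure studied in metric geometry [15, 16].

Third, we locate arms that such a prior hides in spatially-embedded problems.

Section 2 recalls the algorithm. Sections 3 and 4 treat general and constant prior means, Section 5 treats spatial priors, and Section 6 concludes. The theorems are proved in the appendices.

## 2. MAB Problem and the Correlated UCL Algorithm

### 2.1. The MAB problem

There are $N\ge2$ arms. Rewards are independent, and those from arm $i$ are Gaussian with mean $m_i$ and a known common variance, which we scale to one. Let $m^*=\max_i m_i$ and $\Delta_i=m^*-m_i$. Let $n_i(t)$ count the selections of arm $i$ up to time $t$, and set $\mathrm{Reg}(T)=\sum_i\Delta_in_i(T)$.

The prior is $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0=\sigma_0^2R$, where $R$ is a positive definite correlation matrix. Put $\delta=1/\sigma_0$ and $\Lambda_0=\Sigma_0^{-1}$. We write $\phi_i$ for the coordinate vectors, $v^\pm$ for entrywise positive and negative parts, and $\|v\|_A^2=v^\top Av$.

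Let $D(t)=\mathrm{diag}(n_i(t))$, $\Lambda(t)=\Lambda_0+D(t)$ and $\Sigma(t)=\Lambda(t)^{-1}$. If $S_i(t)$ is the total noise observed at arm $i$, the posterior mean satisfies
$$\Lambda(t)\,(\mu(t)-m)=g+S(t),\qquad g:=\Lambda_0(\mu_0-m).\tag{1}$$
We call $b(t)=\Sigma(t)g$ the *bias*. It depends on the history only through the counts.

### 2.2. The correlated UCL algorithm

At time $t$ the algorithm of [6] selects an arm maximizing
$$Q_i(t)=\mu_i(t-1)+z_t\,\omega_i(t-1),\qquad \omega_i^2=\sum_j\frac{\Sigma_{ij}^2}{\Sigma_{jj}},\qquad z_t=\Phi^{-1}\Big(1-\frac1{Kt^a}\Big).$$
Here $\Phi$ is the standard normal distribution function, and ties are broken by any fixed rule. We fix $K\ge2$ and $a>1$. Then $z_t\ge0$, $z_t^2\le2\log(Kt^a)$ and $z_t^2\sim2a\log t$.

The algorithm begins with an initialization phase, which selects an arm of largest posterior variance while that variance exceeds a threshold $1/\nu\ge1$. This phase lasts at most $N$ steps and is empty if $\delta\ge1$. All our results also hold, with the same proofs, for the ordinary UCL width $\omega_i^2=\Sigma_{ii}$.

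Let $\kappa=\max_i(\Lambda_0)_{ii}$ and $\rho=\max_{i\ne j}|R_{ij}|<1$.

**Lemma 1 (*Posterior covariance*).** For all counts and every arm $i$:

1. $1/(\kappa+n_i)\le\Sigma_{ii}\le\min\{\sigma_0^2,1/n_i\}$;
2. $n_j|\Sigma_{ij}|\le\kappa\Sigma_{ii}$ for every $j\ne i$;
3. $|\Sigma_{ij}|\le\rho\Sigma_{ii}$ for some $j\ne i$;
4. $\sqrt{\Sigma_{ii}}\le\omega_i\le\sqrt N\sigma_0$ and $n_i\omega_i\le\sqrt{n_i}+\sqrt N\kappa\sigma_0$.

*Proof.* The vector $\beta=\Sigma\phi_i/\Sigma_{ii}$ is the unique minimizer of $\|v\|_\Lambda^2$ subject to $v_i=1$, and the minimum is $1/\Sigma_{ii}$. This minimum is at least $\max\{\delta^2,n_i\}$ and at most $\|\phi_i\|_\Lambda^2\le\kappa+n_i$. This gives statement 1 and also $\|\beta\|_{\Lambda_0}^2\le\kappa$.

For $j\ne i$ we have $(\Lambda\beta)_j=0$, so $n_j|\beta_j|=|(\Lambda_0\beta)_j|\le\kappa$. This is statement 2.

The minimizer for $D=0$ is $R\phi_i$. If $|\beta_j|>\rho$ for all $j\ne i$, then $R\phi_i\ne\beta$ and $\|R\phi_i\|_\Lambda\le\|\beta\|_\Lambda$, contradicting uniqueness. This is statement 3. Statement 4 follows from the first two and $\Sigma_{ij}^2\le\Sigma_{ii}\Sigma_{jj}$. ∎

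The counts are random, so we control the noise uniformly over them. Generate each arm's rewards in advance, let $S_{j,k}$ be the sum of the first $k$ noise terms of arm $j$, and set
$$W(t)=\sum_j\max_{1\le k\le t}S_{j,k}^2/k.$$

**Lemma 2 (*Noise*).**

1. At every time up to $t$, $|v^\top S|\le\|v\|_D\sqrt{W(t)}$ for all $v$.
2. For $0<\vartheta<1/2$ and all real $x$, $\mathbb P(W(t)>x)\le C_{N,\vartheta}(1+\log t)^Ne^{-\vartheta x}$.
3. For each $\epsilon>0$ there are $c,y_0>0$, depending only on $\epsilon,N,K,a$, such that for $y\ge y_0$, with probability at least $1-e^{-2cy^2}$,
$$|Q_j(t)-m_j-b_j(t-1)|\le\epsilon\sigma_0y\quad\text{for all }j\text{ and all }t\le e^{cy^2}.$$

*Proof.* Statement 1 is the Cauchy–Schwarz inequality.

For statement 2, take $1<\gamma<1/(2\vartheta)$. The Gaussian maximal inequality on the blocks $\gamma^r\le k<\gamma^{r+1}$ gives
$$\mathbb P\Big(\max_{k\le t}S_{j,k}^2/k>x\Big)\le2(1+\log_\gamma t)e^{-x/(2\gamma)}.$$
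By independence across arms, $\mathbb E e^{\vartheta W(t)}\le C(1+\log t)^N$. Now apply Markov's inequality.

In statement 3 the left side is at most $\sigma_0(\sqrt{W(t)}+\sqrt Nz_t)$. Use statement 2 with $\vartheta=1/4$ and $x=\epsilon^2y^2/4$, and take $c$ small. ∎

## 3. General Prior Means

### 3.1. The pessimism of a prior

Define
$$p=\max\{-w^\top g:\ w\ge0,\ \|w\|_{\Lambda_0}\le1\}.\tag{2}$$
Thus $p=0$ exactly when $\Lambda_0(\mu_0-m)\ge0$ entrywise. As a function of $\mu_0-m$, the quantity $p$ is 1-Lipschitz for $\|\cdot\|_{\Lambda_0}$. For an uncorrelated prior, $p=\|(m-\mu_0)^+\|_2/\sigma_0$.

The next lemma says that, up to $p$ and noise, the posterior can underestimate some arms only by overestimating others.

**Lemma 3 (*Undershoot and overshoot*).** At every time up to $t$, the error $f=\mu-m$ and the bias $b$ satisfy
$$\|f^-\|_\Lambda\le\|f^+\|_{\Lambda_0}+p+\sqrt{W(t)},\qquad\|b^-\|_\Lambda\le\|b^+\|_{\Lambda_0}+p.$$

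*Proof.* Multiply (1) by $w=f^-$. Since $w^\top Df^+=0$,
$$\|w\|_\Lambda^2=w^\top\Lambda_0f^+-w^\top g-w^\top S\le\big(\|f^+\|_{\Lambda_0}+p+\sqrt{W(t)}\big)\|w\|_\Lambda.$$
For $b$, omit $S$. ∎

### 3.2. Regret analysis for a general prior

In the next two theorems, constants may depend on $\Sigma_0,m,K,a$, but not on $\mu_0$ or $T$.

**Theorem 4 (*Upper bound*).** For each $\alpha>\frac1{2(a-1)}$ there is $C$ such that, for every $\mu_0\in\mathbb R^N$, every $T\ge2$ and every suboptimal arm $i$,
$$\mathbb E[n_i(T)]\le\frac{8\log(KT^a)}{\Delta_i^2}+\frac{2g_i^+}{\Delta_i}+C\big(\sqrt{\log T}+e^{\alpha p^2}\big).$$

*Proof.* See Appendix A. ∎

**Theorem 5 (*Lower bound*).** There are $c,p_0,n_0>0$ such that the following hold for every $\mu_0\in\mathbb R^N$ with $p\ge p_0$.

1. With probability at least $1-e^{-2cp^2}$, some arm is selected at most $n_0$ times up to time $e^{cp^2}$.
2. There is an arm $k$ such that, if $m_k$ is raised to $m^*+1$ and nothing else is changed, then
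$$\mathbb E[\mathrm{Reg}(T)]\ge cT\qquad\text{for all }2n_0\le T\le e^{cp^2}.$$

*Proof.* See Appendix B. ∎

**Remark 6 (*The sign rule*).** Raising $m_k$ changes $p$ by a bounded amount. Hence, in the worst case over the location of the best arm, the exponent $p^2$ in Theorem 4 has the correct order for every prior mean. The logarithmic term is the one in [6]. The exponential term involves only $p$, which can vanish while $\|\mu_0-m\|_{\Lambda_0}$ is arbitrarily large.

The rule also provides a safe prior mean for any correlation structure. If the mean rewards are known to lie in $[0,1]$, take $\mu_0=\Sigma_0v$ with $v_i\ge\sum_j(\Lambda_0)_{ij}^+$. Then $g\ge0$, and so $p=0$. □

## 4. Constant Optimistic Priors

We now take $\mu_0=M\mathbf 1$ with $M>m^*$, so that every arm is overestimated.

### 4.1. The equilibrium measure

Let $u$ minimize $u^\top Ru-2\cdot\mathbf 1^\top u$ over $u\ge0$, and let $V=Ru$. We call $u$ the *equilibrium measure* and $V$ its *potential*. They are characterized by
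$$u\ge0,\qquad V\ge\mathbf 1,\qquad u_j(V_j-1)=0\ \text{ for all }j.\tag{3}$$
The *capacity* is $\mathrm{cap}(R)=\mathbf 1^\top u=\|V\|_{R^{-1}}^2$. We call arm $j$ *visible* if $V_j=1$ and *hidden* if $V_j>1$. These notions depend only on $R$. For exponential kernels, $\mathrm{cap}(R)$ is known as the maximum diversity and $\mathbf 1^\top R^{-1}\mathbf 1$ as the magnitude [15, 16].

**Lemma 7 (*Pessimism of a constant prior*).** For fixed $\Sigma_0$ and $m$, as $M\to\infty$,
$$p=\delta M\sqrt{\mathbf 1^\top R^{-1}\mathbf 1-\mathrm{cap}(R)}+O(1).$$
The square root vanishes if and only if no arm is hidden, or equivalently $R^{-1}\mathbf 1\ge0$.

*Proof.* For $w\ge0$,
$$-w^\top R^{-1}\mathbf 1=w^\top R^{-1}(V-\mathbf 1)-w^\top u\le\|w\|_{R^{-1}}\|V-\mathbf 1\|_{R^{-1}}.$$
By (3), equality holds at $w=V-\mathbf 1$. Expanding gives $\|V-\mathbf 1\|_{R^{-1}}^2=\mathbf 1^\top R^{-1}\mathbf 1-\mathrm{cap}(R)$. The formula now follows from the Lipschitz property of $p$, and the equivalences follow from (3). ∎

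Thus there is a dichotomy at every level of confidence. If no arm is hidden, the expected regret is $O(M+\log T)$. If some arm is hidden, the regret on some bounded reward vector is linear until time $e^{cM^2}$.

### 4.2. Regret analysis for a confident prior

Let $\ell^*$ be the largest mean among visible arms. We assume that it is attained at an arm $k$ with $u_k>0$. This is automatic when $u$ charges every visible arm.

**Theorem 8 (*Allocation and regret*).** Fix $R$, $m$ and $M>m^*$. For every $\eta>0$ there are $c,\tau_0>0$ such that, for all large $\delta$, the following hold with probability at least $1-e^{-2c\delta^2}$ for all $T\in[\tau_0\delta^2,e^{c\delta^2}]$.

1. Each hidden arm has $n_j(T)\le\eta\delta^2$ and is not selected during $(\tau_0\delta^2,T]$.
2. Each visible arm with $m_j<\ell^*$ satisfies
$$\Big|\frac{n_j(T)}{\delta^2}-\frac{(M-\ell^*)\,u_j}{\ell^*-m_j}\Big|\le\eta.$$

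In particular, suppose the best arm $i^*$ is unique. Let $\delta\to\infty$ with $T/\delta^2\to\infty$ and $\log T=o(\delta^2)$. Then
$$\mathbb E[\mathrm{Reg}(T)]\sim\begin{cases}\delta^2(M-m^*)\big(\mathrm{cap}(R)-u_{i^*}\big),&\text{if }i^*\text{ is visible},\\[2pt](m^*-\ell^*)\,T,&\text{if }i^*\text{ is hidden}.\end{cases}$$

*Proof.* See Appendix C. ∎

**Remark 9 (*Capacity counts the arms*).** For $R=I$ we have $u=\mathbf 1$, and the regret is asymptotic to $\delta^2(M-m^*)(N-1)$. Correlation replaces the number of suboptimal arms by their equilibrium mass. In exchange, a hidden arm is abandoned even if its mean exceeds all the others by a wide margin.

The proofs of Theorems 5 and 8 use the indices only through statement 3 of Lemma 2. That statement also holds for the greedy index $\mu_j$. By a Gaussian tail bound and a union bound over time, it holds for a posterior sample as well. Both theorems therefore apply to greedy play and to Thompson sampling. □

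## 5. Spatially-Embedded Problems

We now place the arms in Euclidean space. The simulations in [4, 6] use an exponential kernel, $R_{xy}=e^{-|x-y|/\lambda}$, with correlation length $\lambda$.

On a line, with consecutive spacings $d_1,\dots,d_{N-1}$ and $d_0=d_N=\infty$, it is known [17] that
$$(R^{-1}\mathbf 1)_j=\tfrac12\Big(\tanh\frac{d_{j-1}}{2\lambda}+\tanh\frac{d_j}{2\lambda}\Big)>0.$$
So no arm is hidden, whatever the correlation length.

The plane is different. Take a lattice point and its four neighbors, with $\lambda=2$. The equilibrium measure is uniform on the neighbors, and the center is hidden because its potential is
$$\frac{4e^{-1/2}}{1+2e^{-1/\sqrt2}+e^{-1}}\approx1.03.$$

**Theorem 10 (*Hidden arms in dimension two and higher*).**

1. Let $\chi(|x-y|)$ be any continuous, strictly positive definite correlation function on $\mathbb R^2$. There is a regular polygon whose center is hidden when the arms are the vertices and the center.
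2. For each $d\ge2$ there is $c_d>0$ with the following property. For the exponential kernel on the grid $\{1,\dots,n\}^d$, every arm whose distance $h$ from the boundary satisfies $1\le h\le c_d\lambda$ is hidden. Moreover, $\mathrm{cap}(R)\le e\lceil n\sqrt d/\lambda\rceil^d$.

*Proof.* See Appendix D. ∎

**Remark 11 (*Effect of the correlation length*).** For small $\lambda$, $R$ is close to $I$ and no arm is hidden. Increasing $\lambda$ reduces the effective number of arms to $O((1+n/\lambda)^d)$, but it hides a widening band. Once $c_d\lambda\ge n/2$, every interior arm is hidden, and a confident optimistic prior confines the search to the boundary.

Negative entries of $R^{-1}\mathbf 1$ just behind the boundary have been observed numerically [18]. Dajani [19] determines the diversity-maximizing measure of continuous disks and three-dimensional balls, which lives on the boundary and possibly on an inner ball. Statement 2 proves a gap for finite grids, uniformly in $n$ and without radial symmetry. □

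## 6. Conclusions and Future Directions

For correlated arms, optimism should be measured by $\Lambda_0(\mu_0-m)$. A high constant prior mean is safe exactly when $R^{-1}\mathbf 1\ge0$. When such a prior is also confident, the equilibrium measure determines which arms are explored and at what cost.

Several questions remain. The constants multiplying $p^2$ in Theorems 4 and 5 do not match, and the one in Theorem 5 deteriorates quickly with $N$. Theorem 8 keeps the set of arms fixed, so a version for a continuum of arms would need further ideas. It would also be useful to know whether hidden arms persist when the prior level is estimated from the data.

## Appendix A. Proof of Theorem 4

Let $A=\max\{\|v\|_{\Lambda_0}:0\le v_j\le\Delta_j\text{ for all }j\}$. Call a time $t>N$ *good* if $z_t\ge p+A+\sqrt{W(t)}$, and *bad* otherwise.

**Optimism at good times.** Let $t$ be good and let $f=\mu(t-1)-m$. We claim that $\max_jQ_j(t)\ge m^*$. This is clear if some $\mu_j\ge m^*$. Otherwise $\|f^+\|_{\Lambda_0}\le A$, and Lemma 3 gives $\|f^-\|_\Lambda\le z_t$. Then $f_j^-\le\sqrt{\Sigma_{jj}}\,z_t\le\omega_jz_t$, so $Q_j\ge m_j$ for every $j$.

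**Selections at good times.** Suppose the suboptimal arm $i$ is selected at a good time. Then $x:=Q_i-m_i\ge\Delta_i$. For every $j$,
$$f_j\le Q_i-m_j\le x+\Delta_j\le Cx.$$
Lemma 3 therefore gives $\|f\|_{\Lambda_0}\le Cx+z_t$. Using row $i$ of (1), the bound $|S_i|\le\sqrt{n_i}\,z_t$ and Lemma 1, we get
$$n_ix=g_i+S_i-(\Lambda_0f)_i+n_i\omega_iz_t\le g_i^++2z_t\sqrt{n_i}+C(x+z_t).$$
Divide by $x\ge\Delta_i$ and use $2z_t\sqrt{n_i}/\Delta_i\le n_i/2+2z_t^2/\Delta_i^2$. This yields
$$n_i(t-1)\le\frac{4z_T^2}{\Delta_i^2}+\frac{2g_i^+}{\Delta_i}+C(1+z_T).$$
Hence $n_i(T)$ is at most this quantity, plus $N+1$, plus the number of bad times.

**Bad times.** Choose $s\in(1/a,1)$ with $\frac s{2(1-s)}<\alpha$, and then $\vartheta<1/2$ with $2\vartheta sa>1$. At a bad time,
$$z_t^2<\frac{(p+A)^2}{1-s}+\frac{W(t)}s.$$
By Lemma 2, time $t$ is bad with probability at most
$$C(1+\log t)^Ne^{-\vartheta sz_t^2}\exp\Big(\frac{s(p+A)^2}{2(1-s)}\Big).$$
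Since $z_t^2\sim2a\log t$, the sum over all $t$ is at most $Ce^{\alpha p^2}$. ∎

## Appendix B. Proof of Theorem 5

A selection of arm $i$ is *$\varepsilon$-greedy* for a vector $v$ if $v_i\ge\max_jv_j-\varepsilon$ just before the selection. The main step is deterministic.

**Lemma 12 (*Trapping*).** There are $\varepsilon>0$ and $n_0\in\mathbb N$, depending only on $\Sigma_0$, with the following property. If $\min_jg_j=-1$ and all selections at times $N<t\le T$ are $\varepsilon$-greedy for $b$, then $\min_jn_j(T)\le n_0$.

*Proof.* We choose an integer $n_1>N$ large, then $n_0$ large in terms of $n_1$, and then $\varepsilon\le1/(4n_0)$ small. The constants $C_1,C_2,C_3$ below depend only on $\Sigma_0$.

Suppose that every arm is selected more than $n_0$ times, and fix $i$ with $g_i=-1$. In Steps 1–3, $k$ is any integer in $[n_1,n_0]$, and we consider the state just before the $(k+1)$-th selection of $i$. We repeatedly use
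$$n_jb_j=g_j-(\Lambda_0b)_j.\tag{4}$$

*Step 1: positive biases are small.* Let $x=\|b^+\|_\infty$. Every $w$ in (2) has $w_j\le\sigma_0$, so $p\le N\sigma_0$. Lemma 3 then gives $\|\Lambda_0b\|_\infty\le C_1(1+x)$. By (4) and $\varepsilon$-greediness,
$$x\le|b_i|+\varepsilon\le\frac{2+C_1(1+x)}k.$$
Take $n_1\ge C_2:=2+2C_1$. Then $x\le1$, and so
$$x\le C_2/k,\qquad|b_i|\le C_2/k,\qquad n_jb_j^-\le C_2\ \text{ for all }j.\tag{5}$$

*Step 2: all biases are small.* Suppose further counts $D'$ are added on a set $Z$ of arms, and let $b',\Sigma'$ be the resulting bias and covariance. Then $b'-b=-\Sigma'D'b$. Statements 1 and 2 of Lemma 1, applied to $\Sigma'$, give
$$\|b'-b\|_\infty\le\Gamma\max_{j\in Z}|b_j|,\qquad\Gamma=N\max\{1,\kappa\sigma_0^2\},\tag{6}$$
however large $D'$ is.

Let $H=2\Gamma+2$ and $\eta_r=H^rC_2/k$, and suppose $\|b\|_\infty>\eta_N$. Since $|b_i|\le\eta_0$, one of the $N$ intervals $(\eta_r,\eta_{r+1}]$, $0\le r<N$, contains no $|b_j|$. For this $r$ let $Z=\{j:|b_j|\le\eta_r\}$. This set contains $i$ and omits some arm. By (5), each $j\notin Z$ has $b_j<-H\eta_r$ and $n_j<k$.

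As long as only arms in $Z$ are selected, (6) gives
$$b_i'-b_j'>(H-1-2\Gamma)\eta_r=\eta_r>\varepsilon\qquad\text{for all }j\notin Z.$$
By induction, no arm outside $Z$ is selected again. This contradicts $n_j(T)>n_0$. Therefore $\|b\|_\infty\le C_3/k$, where $C_3=H^NC_2$.

*Step 3: the preceding selection was also $i$.* Take $n_1\ge2\kappa$ so large that Step 2 forces $\|\Lambda_0b\|_\infty\le1/4$. By (4), $\varepsilon$-greediness and (5),
$$b_i\le-\frac3{4k},\qquad b_j\le-\frac1{2k},\qquad n_j\le2C_2k\quad\text{for all }j.$$
Suppose the preceding selection was $j\ne i$, made from the state $(\tilde b,\tilde\Sigma)$. Then $b-\tilde b=-b_j\tilde\Sigma\phi_j$. By Lemma 1, that selection increased the bias of $j$ by
$$\xi=|b_j|\tilde\Sigma_{jj}\ge\frac1{2n_0(\kappa+2C_2n_0)},$$
and it increased the bias of $i$ by at most $\kappa\xi/k\le\xi/2$. It took place after time $N$, so it was $\varepsilon$-greedy. Hence $b_j-b_i\ge\xi/2-\varepsilon$. For small $\varepsilon$ this exceeds $\varepsilon$, which contradicts the selection of $i$.

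*Step 4: such a long run is impossible.* Let $b$ and $b'$ be the biases for $k=n_1$ and $k=n_0$. By Step 3, only arm $i$ is selected in between. Thus $b'-b=(b_i'-b_i)\beta$, where $\beta=\Sigma\phi_i/\Sigma_{ii}$ is evaluated at $k=n_1$. By Lemma 1, some $j\ne i$ has $\beta_j\le\rho$. For large $n_0$,
$$b_j-b_i=(b_j'-b_i')+(1-\beta_j)(b_i'-b_i)\ge-\frac{2C_3}{n_0}+(1-\rho)\Big(\frac3{4n_1}-\frac{C_3}{n_0}\Big)>\frac1{4n_0}\ge\varepsilon.$$
This contradicts the selection of $i$ at $k=n_1$. ∎

**Statement 1.** Let $G=-\min_jg_j$. As in Step 1, $p\le N\sigma_0G$. Apply statement 3 of Lemma 2 with $y=p$ and $\epsilon=\varepsilon/(4N\sigma_0^2)$. With the stated probability, $|Q_j-m_j-b_j|\le\varepsilon G/4$ up to time $e^{cp^2}$. For large $p_0$ we also have $\max_j\Delta_j\le\varepsilon G/2$. Every selection after time $N$ is then $\varepsilon$-greedy for $b/G$, and Lemma 12 applies to $g/G$.

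**Statement 2.** For large $p_0$, statement 1 gives an arm $k$ for which the event $\mathcal E=\{n_k(\lfloor e^{cp^2}\rfloor)\le n_0\}$ has probability at least $1/(2N)$. This event is determined by the first $n_0$ rewards of arm $k$ and the rewards of the other arms. Let $\mathbb P'$ be the law after $m_k$ is raised. The Cauchy–Schwarz inequality, applied to the likelihood ratio of those $n_0$ rewards, gives
$$\mathbb P'(\mathcal E)\ge\mathbb P(\mathcal E)^2e^{-n_0(\Delta_k+1)^2}.$$
On $\mathcal E$, the regret in the new problem is at least $T-n_0\ge T/2$. Decreasing $c$ completes the proof. ∎

## Appendix C. Proof of Theorem 8

Here constants depend only on $R,m,M$. Put $h=\delta^{-2}$, $x_j=hn_j$ and $X=\mathrm{diag}(x)$. The noise-free posterior mean $\bar\mu=m+b$ is a smooth function of $x$ alone, since it minimizes
$$J_x(\theta)=\|\theta-M\mathbf 1\|_{R^{-1}}^2+\sum_jx_j(\theta_j-m_j)^2.$$
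Let $F(x)$ be the minimum value. Then $\partial_iF=b_i^2$ and $x_jb_j^2\le F(x)\le F_\infty:=\|m-M\mathbf 1\|_{R^{-1}}^2$. Also,
$$J_x(\theta)-F(x)=\|\theta-\bar\mu\|_{R^{-1}+X}^2\ge\|\theta-\bar\mu\|_\infty^2,\qquad X(\bar\mu-m)=R^{-1}(M\mathbf 1-\bar\mu).\tag{7}$$
Define $\theta(\ell)=M\mathbf 1-(M-\ell)V$. For $\ell<M$, this vector equals $\ell$ at visible arms and is smaller at hidden arms.

**Step 1: the continuous dynamics.** A *greedy path* is a coordinatewise nondecreasing path $x(\tau)\ge0$ with $\sum_jx_j(\tau)=\tau$ such that, for almost every $\tau$, $\dot x$ is supported on the maximizers of $\bar\mu$. We show that there is at most one such path.

Let $\ell=\ell(x)$ minimize $J_x(\theta(\ell))$, and write $\theta=\theta(\ell)$ and $r=\bar\mu-\theta$. The first-order condition has the two forms
$$M-\ell=\frac{\sum_jx_jV_j(M-m_j)}{\mathrm{cap}(R)+\sum_jx_jV_j^2},\qquad\sum_j(u_j+x_jV_j)\,r_j=0.\tag{8}$$
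Let $E=J_x(\theta)-F(x)\ge\|r\|_\infty^2$. By the envelope theorem,
$$\dot E=-\sum_i\dot x_i\,r_i\,(\theta_i+\bar\mu_i-2m_i).\tag{9}$$
If $i$ maximizes $\bar\mu$, then $r_i\ge r_j$ for every visible $j$. Since $u$ is supported on visible arms, (8) gives
$$r_i\ge-C\sqrt E\sum_{j\text{ hidden}}x_j.\tag{10}$$

For small $\tau$, the last factor in (9) is positive and bounded, and $E\le J_x(M\mathbf 1)\le C\tau$. Then (9) and (10) give $\dot E\le C\tau^{3/2}$, so $\|r\|_\infty=O(\tau^{5/4})$. On the other hand, (8) shows that $M-\ell$ is at least a constant multiple of $\tau$. Hence no hidden arm maximizes $\bar\mu$ for small $\tau>0$.

Let $\tau_1>0$ be the supremum of the times up to which $\ell>\ell^*$ and all hidden coordinates of $x$ vanish. Before $\tau_1$, (10) gives $r_i\ge0$ for each maximizer $i$. For a visible maximizer, the last factor in (9) is then at least $2(\ell-m_i)>0$. So $\dot E\le0$, which forces $E=0$ and $\bar\mu=\theta(\ell)$. By (7),
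$$x_j(\ell-m_j)=(M-\ell)u_j\qquad\text{for all visible }j.\tag{11}$$

If $\tau_1$ were finite, these identities would hold at $\tau_1$, where $\ell<M$ by (8). Taking $j=k$ in (11) would give $\ell>\ell^*$, and hidden arms would lie strictly below the maximum. Both defining properties would then persist beyond $\tau_1$. Hence $\tau_1=\infty$.

Equation (11) and $\sum_jx_j=\tau$ determine the path uniquely. They give $(\ell-\ell^*)\tau\le(M-\ell^*)\,\mathrm{cap}(R)$. Set $\theta^*=\theta(\ell^*)$ and $\Psi(x)=J_x(\theta^*)-F(x)$. As $\tau\to\infty$ along the path,
$$x_k\to\infty,\qquad\Psi=(\ell-\ell^*)^2(\mathrm{cap}(R)+\tau)\to0.\tag{12}$$

**Step 2: times of order $\delta^2$.** Consider sequences of selections that are $\varepsilon$-greedy for $\bar\mu$, and interpolate $x$ linearly in $\tau=ht$. These paths are uniformly Lipschitz. Every subsequential limit as $h,\varepsilon\to0$ is a greedy path. Indeed, an arm that is strictly below the maximum at time $\tau$ in the limit is eventually not selected near $\tau$. By the Arzelà–Ascoli theorem and Step 1, the paths converge to (11) on compact intervals, uniformly over such sequences.

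Fix a small $\zeta>0$. By (12), we can choose $\tau_0$, and then $\varepsilon\le\zeta$, such that for every $h\le\varepsilon$ the state at time $\lfloor\tau_0/h\rfloor$ satisfies
$$\Psi\le\zeta,\qquad x_k\ge F_\infty/\zeta^2,\qquad x_j\le\zeta\ \text{ for hidden }j.$$

**Step 3: all later times.** From then on $|b_k|\le\zeta$, so every selected arm has $\bar\mu_i\ge\ell^*-2\zeta$. Choose $\gamma>0$ with $\ell^*-\theta_j^*\ge\gamma$ for hidden $j$, and $\ell^*-m_j\ge\gamma$ for visible $j$ with $m_j<\ell^*$. Assume $\zeta<\gamma/4$. By (7), no hidden arm is selected while $\Psi\le\gamma^2/4$.

Selecting a visible arm $i$ changes $\Psi$ by
$$h(\ell^*-m_i)^2-\frac{h\,b_i^2}{1+\Sigma_{ii}},\qquad\text{where }\Sigma_{ii}\le h\le\zeta.$$
This is nonpositive if $m_i=\ell^*$. Otherwise $b_i\ge\ell^*-m_i-2\zeta\ge\gamma/2$, and the change is at most $Ch\zeta$. A selection of this second kind requires $x_i\le4F_\infty/\gamma^2$, so there are at most $C/h$ of them.

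For small $\zeta$, induction now shows that $\Psi\le C\zeta<\gamma^2/4$ for as long as the selections remain $\varepsilon$-greedy. Thus no hidden arm is selected. Moreover, (7) gives $\bar\mu=\theta^*+O(\sqrt\zeta)$ and
$$x_j=\frac{(M-\ell^*)u_j}{\ell^*-m_j}+O(\sqrt\zeta)\qquad\text{for visible }j\text{ with }m_j<\ell^*.$$

**Step 4: the algorithm.** For $\delta\ge1$ there is no initialization phase. Apply statement 3 of Lemma 2 with $y=\delta$ and $\epsilon=\varepsilon/2$. With probability at least $1-e^{-2c\delta^2}$, every selection up to time $e^{c\delta^2}$ is $\varepsilon$-greedy for $\bar\mu$. Taking $\zeta$ small proves statements 1 and 2.

The exceptional event contributes at most $CTe^{-2c\delta^2}=o(1)$ to the expected regret. If $i^*$ is visible, then $\ell^*=m^*$, and we sum $\Delta_jn_j$ and let $\eta\to0$. If $i^*$ is hidden, all but $O(\delta^2)$ selections go to arms with mean $\ell^*$. ∎

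## Appendix D. Proof of Theorem 10

**Statement 1.** Take a regular $n$-gon of radius $r$, and let
$$\bar\chi=\frac1n\sum_{l=0}^{n-1}\chi\big(2r\sin(\pi l/n)\big).$$
This is positive by positive definiteness. Mass $1/(n\bar\chi)$ at each vertex has potential $1$ at the vertices and $\chi(r)/\bar\chi$ at the center. By (3), the center is hidden if $\chi(r)>\bar\chi$.

Suppose this never happens. Letting $n\to\infty$ gives $\chi(r)\le\mathbb E\chi(re^Y)$ for all $r>0$, where $Y=\log(2\sin\pi U)$ and $U$ is uniform on $(0,1)$. For independent copies $Y_l$, the process $\chi(re^{Y_1+\dots+Y_l})$ is therefore a bounded submartingale.

The variable $Y$ has a density and mean zero. By the Chung–Fuchs theorem [20], a random walk with such steps almost surely visits every open interval. Stop when $re^{Y_1+\dots+Y_l}$ enters a neighborhood of $1$, and shrink the neighborhood. Optional stopping gives $\chi(r)\le\chi(1)$. Letting $r\to0$ gives $1\le\chi(1)$, which contradicts strict positive definiteness.

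**Statement 2.** A cube of diameter $\lambda$ has equilibrium mass at most $e$. Indeed, if it contains an arm $y$ with $u_y>0$, then $1=V_y\ge e^{-1}u(\text{cube})$. Covering the grid by such cubes gives the capacity bound.

We will take $c_d\le1$, so we may assume $\lambda\ge1$. Suppose $x$ is a visible arm at distance $h\ge1$ from the boundary. Since $V_x=1$, we can define a random lattice vector $Z$ by
$$\mathbb P(Z=y-x)=u_ye^{-|y-x|/\lambda}.$$
After a symmetry of the grid, we may assume $Z_1\le h$. Summing the mass bound over a tiling by cubes gives a constant $r_d$, depending only on $d$, with
$$\mathbb P(|Z|\le r_d\lambda)\ge1/2.\tag{13}$$

Let $v_1,v_2$ be the first two unit lattice vectors. For $l=1,2$ define
$$A_l=|Z-v_l|-|Z|,\qquad B_l=|Z+v_l|-|Z|,\qquad G_l=A_l+B_l.$$
Then $|A_l|,|B_l|\le1$ and $G_l\ge0$. The points $x\pm v_l$ are arms, so their potentials $\mathbb Ee^{-A_l/\lambda}$ and $\mathbb Ee^{-B_l/\lambda}$ are at least one. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, we obtain
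$$\mathbb EA_l\le\frac1\lambda,\qquad\mathbb EG_l\le\frac{\mathbb E[A_l^2+B_l^2]}\lambda\le\frac2\lambda.\tag{14}$$

Bounding the second derivative of $s\mapsto|Z+sv_l|$ from below gives $G_l\ge(|Z|^2-Z_l^2)/(1+|Z|)^3$. Hence $G_1+G_2\ge\frac14(1+|Z|)^{-1}$ when $|Z|\ge1$. This also holds at $Z=0$, where $G_l=2$. By (14),
$$\mathbb E\,(1+|Z|)^{-1}\le16/\lambda.$$

We now use the boundary. Since $Z_1\le h$,
$$A_1=\frac{1-2Z_1}{|Z-v_1|+|Z|}\ge-\frac{4h}{1+|Z|}.$$
Therefore $\mathbb E|A_1|=\mathbb EA_1+2\mathbb EA_1^-\le129h/\lambda$, and $\mathbb E|B_1|\le\mathbb E|A_1|+\mathbb EG_1\le131h/\lambda$. Together with (14), this gives
$$\mathbb E[A_1^2+B_1^2]\le260h/\lambda,\qquad\mathbb EG_1\le260h/\lambda^2.$$

The parallelogram law reads $1=|Z|\,G_1+\frac12(A_1^2+B_1^2)$. Taking expectations on the event in (13) yields
$$\frac12\le(260r_d+130)\,\frac h\lambda.$$
Thus any $c_d<1/(520r_d+260)$ has the required property. ∎
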